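# Learning Sparse Ising Models by Biased Stochastic Optimization in a Single Mixing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimization of the exact $\ell_1$-regularized likelihood of an Ising model by Gibbs sampling. Known guarantees multiply the mixing time of the sampler by the iteration count of the optimizer. We show that this product can be avoided. Our method keeps $S$ chains and updates one spin of each per iteration. Between updates, it solves a pseudo-likelihood problem with a linear correction. For $N$ variables, parameter radius $D$ and entropy contraction time $\tau$, the expected error after $K\ge\tau$ iterations is
$$O\big((N+D^2)e^{-K/\tau}\big)+\widetilde O\big(\tau N^2/S\big).$$
No strong convexity is assumed. Thus chains of length $O(\tau\log(ND/\varepsilon))$ suffice for accuracy $\varepsilon$, which is the length prescribed for drawing one sample from a known model. We also give a high probability version, and we bound the computation between updates.

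## 1. Introduction

Learning a sparse Ising model means finding a small set of pairwise interactions that explains a binary dataset. The $\ell_1$-regularized likelihood is a natural convex objective for this task, but its value and gradient are NP-hard to compute.

One response is to optimize a surrogate, such as pseudo-likelihood (Besag, 1975) or nodewise logistic regression (Wainwright et al., 2006). Another is to keep the exact objective and estimate its gradient with Markov chains (Younes, 1988; Geyer, 1991; Tieleman, 2008). These estimates are biased, because the chains have not reached equilibrium.

Honorio (2012, Theorems 6–9) analyzed the second approach for *forward-backward splitting* (FBS) and *proximal gradient* (PG) methods. With $K$ iterations and $S$ random samples in each, his bound for basic FBS has order
$$\frac{DG}{\sqrt K}+\frac{DB}{S}+D\sqrt{\frac{V}{KS}},\tag{1}$$
up to confidence terms. Here $G$ is a Lipschitz constant, and $B,V$ describe the bias and variance of the sampler.

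Later work refined this analysis. Domke (2015) restricted the parameters to a convex fast-mixing set. He obtained total cost $\widetilde O(\varepsilon^{-3})$, and linear convergence under a ridge penalty. Atchadé et al. (2017) obtained $\widetilde O(\varepsilon^{-2})$, also with persistent chains and a fixed batch size. Multilevel estimators give the same exponent for general oracles of Monte Carlo accuracy (Hu et al., 2024; Paing & Jacot, 2026). Acceleration (Lan, 2012; Beznosikov et al., 2023) and cutting planes (Bertsimas & Vempala, 2004; Singh & Vishnoi, 2014) reduce the number of iterations. When these methods are driven by a Markov chain, the mixing time is still multiplied by a polynomial in $N$, $D$, $1/\varepsilon$ or a condition number.

The work closest to ours in spirit concerns nonlinear diffusions. Uniform log-Sobolev inequalities give exponential convergence for moment-constrained Fokker–Planck equations (Eberle et al., 2017) and for mean-field Langevin dynamics (Chizat, 2022; Nitanda et al., 2022). The finite-particle theory (Chen et al., 2022) requires a smooth interaction, which here corresponds to a ridge penalty, and its bounds deteriorate as that penalty vanishes. Dynamics that control moments also appear in Caputo & Sinclair (2024) and Lempereur et al. (2026). We take the entropy viewpoint from this literature. We also use the principle that the effect of feedback is bounded by the information it carries (Touchette & Lloyd, 2000; Xu & Raginsky, 2017).

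Our contribution in optimization is a method whose bound, in place of eq.(1), is
$$\frac{N+D^2}{e^{K/\tau}-1}+\widetilde O\Big(\frac{\tau N^2}{S}\Big).$$
Each of the $S$ random samples is a single spin update. The optimization term decays exponentially, no term has order $S^{-1/2}$, and $D$ enters the sampling term only through a logarithm. For comparison, the usual mixing estimate gives $B=\widetilde O(N\tau)$, and Honorio's radius satisfies $D\ge N\log2$. Up to logarithms, our whole sampling term is therefore at most the resulting bias term in eq.(1).

Our contribution in structure learning is a reduction of exact maximum likelihood to $O(\tau\log(ND/\varepsilon))$ penalized pseudo-likelihood fits. It holds for every dataset, whether or not an Ising model generated it. On the standard high-temperature parameter sets, each chain needs only logarithmically many sweeps over the entire learning process.

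## 2. Our Motivating Problem

In this section, we state the learning problem and the properties of the Gibbs sampler that we use.

### 2.1. Problem Setup

For $x\in\{-1,+1\}^N$, let $\phi(x)\in\mathbb R^M$ list the products $x_ix_j$ for $i<j$ and the spins $x_i$. Thus $M=N(N+1)/2\le N^2$. The Ising model is
$$p_\theta(x)=e^{\langle\theta,\phi(x)\rangle-A(\theta)},$$
where $A$ is the log-partition function. Let $\hat p$ be the empirical distribution of the data and let $\hat\mu=\mathbb E_{\hat p}\phi$. We minimize
$$F(\theta)=A(\theta)-\langle\hat\mu,\theta\rangle+R(\theta),\qquad R(\theta)=\rho\sum_{i<j}|\theta_{ij}|,\tag{2}$$
over a compact convex set $\Theta$ containing $0$. We assume $\|\theta\|\le D$ on $\Theta$, with $D\ge1$. Unmarked norms are Euclidean. We take $0\le\rho\le2$, since a larger penalty removes every edge from the unconstrained optimum.

Fix a minimizer $\theta^*$ and write $\operatorname{gap}(\theta)=F(\theta)-F(\theta^*)$. The unconstrained problem is recovered by taking a ball with the radius in Honorio (2012, Theorem 2). The set $\Theta$ may also be a fast-mixing set, as in Domke (2015).

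### 2.2. Bounds

**Lemma 1.** *For every $\theta\in\Theta$:*

i. $\mathrm{KL}(p_{\theta^*}\|p_\theta)\le\operatorname{gap}(\theta)$.

ii. $\mathrm{KL}(\hat p\|p_\theta)\le N\log2+\operatorname{gap}(\theta)$.

*Moreover, $F$ is $4$-Lipschitz in the $\ell_1$ norm.*

*Proof.* The right side of Claim i minus its left side is
$$\langle\nabla A(\theta^*)-\hat\mu,\theta-\theta^*\rangle+R(\theta)-R(\theta^*),$$
which is nonnegative by optimality. For Claim ii, let $H$ denote Shannon entropy. Then $\mathrm{KL}(\hat p\|p_\theta)=F(\theta)-R(\theta)-H(\hat p)\le F(\theta)$, and $F(\theta^*)\le F(0)=N\log2$. Finally, $\|\nabla A-\hat\mu\|_\infty\le2$ and $\rho\le2$. ∎

### 2.3. The Gibbs Sampler and Its Bias

The Gibbs kernel $P_\theta$ chooses a uniform site $i$ and redraws $x_i$ from $p_\theta(\cdot\mid x_{-i})$. For a population $X=(x^1,\dots,x^S)$, define its moments and its pseudo-likelihood loss by
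$$m(X)=\frac1S\sum_a\phi(x^a),\qquad J_X(\theta)=-\frac1{SN}\sum_{a,i}\log p_\theta(x_i^a\mid x_{-i}^a).$$
The identity below is the known link between pseudo-likelihood and contrastive divergence (Hyvärinen, 2006).

**Lemma 2.** *Let $X'$ be obtained by applying $P_\theta$ independently to each member of $X$. Then*
$$\mathbb E[m(X')\mid X]=m(X)+\nabla J_X(\theta).$$
*Moreover, $\|\nabla J_X\|\le2\sqrt N$ and $0\preceq\nabla^2J_X\preceq2I$.*

*Proof.* We have
$$-\log p_\theta(x_i\mid x_{-i})=\log\sum_{y:\,y_{-i}=x_{-i}}e^{\langle\theta,\phi(y)\rangle}-\langle\theta,\phi(x)\rangle.$$
Its gradient is the expected change of $\phi$ when site $i$ is redrawn. That change affects $N$ coordinates, each by at most $2$.

Put $h_i(v,x)=v_i+\sum_{j\ne i}v_{ij}x_j$. Differentiating again gives
$$v^{\mathsf T}\nabla^2J_X(\theta)v=\frac1{SN}\sum_{a,i}\operatorname{sech}^2\!\big(h_i(\theta,x^a)\big)\,h_i(v,x^a)^2.$$
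By Cauchy–Schwarz, $\sum_ih_i(v,x)^2\le2N\|v\|^2$. ∎

Next, we measure the bias of the sampler in relative entropy.

**Definition 3.** *Fix $\tau\ge2$ and put $\alpha=1/\tau$. The defect of the sampler at $\theta$ is the smallest $\sigma(\theta)\ge0$ such that every distribution $q$ satisfies*
$$\mathrm{KL}(qP_\theta\|p_\theta)\le(1-\alpha)\mathrm{KL}(q\|p_\theta)+\alpha\sigma(\theta).\tag{3}$$
*The sampler has contraction time $\tau$ on $\Theta$ if $\sigma$ vanishes there.*

The defect is always finite, so our main theorem holds for every choice of $\tau$. Entropy contraction is a standard way of proving rapid mixing, and it gives mixing time $O(\tau\log(2ND))$. Two facts help to interpret it; the proofs do not use them.

- The inverse log-Sobolev constant of the Gibbs sampler is a valid contraction time. It is at most twice the $L^2$ mixing time (Diaconis & Saloff-Coste, 1996). In particular, every compact $\Theta$ has a finite contraction time.
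- If the spectrum of the symmetric matrix $(\theta_{ij})$ lies in an interval of length $1-c$, then $\tau=O(N/c)$ for all external fields (Anari et al., 2021; Lee, 2023). This condition on $\theta$ is convex.

Like $B$ and $V$, the contraction time can be exponential on sets that include low-temperature models.

Our chains will be dependent. We therefore need the standard tensorization of eq.(3) (see Raginsky, 2016).

**Lemma 4.** *For fixed $\theta$ and every law $Q$ of a population,*
$$\mathrm{KL}(QP_\theta^{\otimes S}\|p_\theta^{\otimes S})\le(1-\alpha)\mathrm{KL}(Q\|p_\theta^{\otimes S})+S\alpha\sigma(\theta).$$

*Proof.* Let $X\sim Q$, and let $Y$ be the updated population. By the chain rule, the left side is $\sum_a\mathbb E\,\mathrm{KL}(\operatorname{law}(y^a\mid y^{<a})\|p_\theta)$.

Given $x^{<a}$, the variables $y^a$ and $y^{<a}$ are independent. By convexity, conditioning on $x^{<a}$ in place of $y^{<a}$ can therefore only increase each term. Also, $\operatorname{law}(y^a\mid x^{<a})=\operatorname{law}(x^a\mid x^{<a})P_\theta$. Apply eq.(3) to each term, and sum using the chain rule for $Q$. ∎

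## 3. Biased Stochastic Optimization

In this section, we describe the algorithm and prove its rate, first in expectation and then with high probability.

### 3.1. Algorithm

By Lemma 2, the expected effect of the next Gibbs update is known for every candidate parameter. We use this to choose a parameter that moves the moments of the population toward those of the data.

Set $\theta_0=0$, and draw the members of $X_1$ independently from $\hat p$. Define
$$\lambda_k=(1-\alpha)^k,\qquad \eta=\frac1{8(D+N)S}.$$
For $k=1,\dots,K$:

**i. Fit.** Let $\theta_k^\circ$ be the minimizer over $\Theta$ of
$$J_{X_k}(\theta)+\alpha\big(\langle m(X_k)-\hat\mu,\theta\rangle+R(\theta)\big)+\frac{\lambda_k}2\|\theta-\theta_{k-1}\|^2.\tag{4}$$
Compute a point of $\Theta$ within distance $\eta/2$ of $\theta_k^\circ$.

**ii. Round.** Round its coordinates toward zero to multiples of $\eta/(2N)$, and project onto $\Theta$. Call the result $\theta_k$.

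**iii. Sample.** Apply $P_{\theta_k}$ once to each member of $X_k$, independently, to obtain $X_{k+1}$.

The output is
$$\bar\theta=\sum_{k=1}^K\omega_k\theta_k,\qquad \omega_k=\frac{\alpha}{\lambda_kW},\qquad W=\lambda_K^{-1}-1.$$
The weights sum to one because $\alpha/\lambda_k=\lambda_k^{-1}-\lambda_{k-1}^{-1}$.

Problem (4) is an $\ell_1$-regularized logistic regression and involves no partition function. Without the penalty, the constraint and the proximal term, its optimality condition says that the moments move, in expectation, a fraction $\alpha$ of the way to $\hat\mu$.

Projection is nonexpansive, so $\|\theta_k-\theta_k^\circ\|\le\eta$. Also, $\theta_k$ takes at most $e^b$ values, where
$$b=M\log(1+4ND/\eta).\tag{5}$$

### 3.2. Convergence Rate

The parameter depends on the chains, and it may change greatly in one iteration. The next lemma shows that this dependence costs only the description length of the parameter. For $u\in\Theta$, write
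$$\mathcal E_u(X)=\frac1S\mathrm{KL}\big(\operatorname{law}(X)\,\|\,p_u^{\otimes S}\big).$$

**Lemma 5.** *Let $(X,\theta)$ have any joint law in which $\theta\in\Theta$ takes at most $e^b$ values. Given $(X,\theta)$, obtain $X'$ by applying $P_\theta^{\otimes S}$. Put $g=\nabla J_X(\theta)+\alpha(m(X)-\hat\mu)$. For every fixed $u\in\Theta$,*
$$\begin{aligned}\mathcal E_u(X')+\alpha\,\mathbb E[F(\theta)-F(u)]\le{}&(1-\alpha)\mathcal E_u(X)+\frac bS+\alpha\,\mathbb E\sigma(\theta)\\&+\mathbb E\big[\langle g,\theta-u\rangle+\alpha(R(\theta)-R(u))\big].\end{aligned}$$

*Proof.* Write $m=m(X)$ and $m'=m(X')$. Apply Lemma 4 to the conditional law of $X$ given $\theta$, average over $\theta$, and divide by $S$:
$$-\frac{H(X'\mid\theta)}S+\mathbb E[A(\theta)-\langle\theta,m'\rangle]\le(1-\alpha)\Big(-\frac{H(X\mid\theta)}S+\mathbb E[A(\theta)-\langle\theta,m\rangle]\Big)+\alpha\mathbb E\sigma(\theta).$$
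We have $H(X'\mid\theta)\le H(X')$ and $H(X\mid\theta)\ge H(X)-b$. With $z=m'-(1-\alpha)m$, it follows that
$$\frac{(1-\alpha)H(X)-H(X')}S\le\frac bS+\alpha\mathbb E\sigma(\theta)+\mathbb E[\langle\theta,z\rangle-\alpha A(\theta)].$$
On the other hand, by definition,
$$\mathcal E_u(X')-(1-\alpha)\mathcal E_u(X)=\frac{(1-\alpha)H(X)-H(X')}S+\alpha A(u)-\mathbb E\langle u,z\rangle.$$
Hence the left side of this identity is at most
$$\frac bS+\alpha\mathbb E\sigma(\theta)+\mathbb E\big[\langle\theta-u,z\rangle-\alpha(A(\theta)-A(u))\big].$$
Lemma 2 gives $\mathbb E[z\mid X,\theta]=g+\alpha\hat\mu$. Substituting this and eq.(2) proves the claim. ∎

We now state the main result.

**Theorem 6.** *Let $\Gamma=N+D^2$ and $\bar\sigma=\sum_k\omega_k\mathbb E\sigma(\theta_k)$. For all $K,S\ge1$ and $\tau\ge2$,*
$$\mathbb E\operatorname{gap}(\bar\theta)+\mathcal E_{\theta^*}(X_{K+1})\le\frac{\Gamma}{e^{K/\tau}-1}+\frac{\tau(b+1)}S+\bar\sigma,\tag{6}$$
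*where $b=O(N^2\log(2NDS))$ is given by eq.(5). Moreover,*
$$\frac12\sum_{k=1}^K\mathbb E\|\theta_k-\theta_{k-1}\|^2\le\Gamma+W\Big(\frac{\tau(b+1)}S+\bar\sigma\Big).\tag{7}$$

*Proof.* Take $u=\theta^*$, and define
$$g_k(\theta)=\nabla J_{X_k}(\theta)+\alpha(m(X_k)-\hat\mu),$$
$$\Psi_k(\theta)=\big\langle g_k(\theta)+\lambda_k(\theta-\theta_{k-1}),\,\theta-u\big\rangle+\alpha(R(\theta)-R(u)).$$
Optimality in eq.(4) gives $\Psi_k(\theta_k^\circ)\le0$.

By Lemma 2, the first argument of the inner product is $3$-Lipschitz in $\theta$. On $\Theta$ its norm is at most $2\sqrt N+N+2D$. The function $\alpha R$ is $N$-Lipschitz, and $\|\theta-u\|\le2D$. Thus $\Psi_k$ is $8(D+N)$-Lipschitz on $\Theta$, and $\Psi_k(\theta_k)\le1/S$.

Put $d_k=\mathbb E\|\theta_k-u\|^2$ and $\mathcal E_k=\mathcal E_u(X_k)$. Apply Lemma 5 together with the identity
$$2\langle\theta_k-\theta_{k-1},\theta_k-u\rangle=\|\theta_k-\theta_{k-1}\|^2+\|\theta_k-u\|^2-\|\theta_{k-1}-u\|^2.$$
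This yields
$$\begin{aligned}&\mathcal E_{k+1}+\alpha\mathbb E\operatorname{gap}(\theta_k)+\frac{\lambda_k}2\big(\mathbb E\|\theta_k-\theta_{k-1}\|^2+d_k-d_{k-1}\big)\\&\qquad\le(1-\alpha)\mathcal E_k+\frac{b+1}S+\alpha\mathbb E\sigma(\theta_k).\end{aligned}\tag{8}$$

Divide by $\lambda_k$ and sum over $k$. Both $\mathcal E_k/\lambda_{k-1}$ and $d_k$ telescope, and $\sum_k\lambda_k^{-1}=\tau W$. Lemma 1 gives $\mathcal E_1+d_0/2\le\Gamma$. Therefore
$$\frac{\mathcal E_{K+1}}{\lambda_K}+W\sum_k\omega_k\mathbb E\operatorname{gap}(\theta_k)+\frac12\sum_k\mathbb E\|\theta_k-\theta_{k-1}\|^2\le\Gamma+W\Big(\frac{\tau(b+1)}S+\bar\sigma\Big).$$
Every term on the left is nonnegative, which proves eq.(7). For eq.(6), divide by $W$, and use the convexity of $F$ and $\lambda_K^{-1}\ge W\ge e^{K/\tau}-1$. ∎

The quantity $\mathcal E_{\theta^*}(X_{K+1})$ bounds the average divergence of the individual chains from $p_{\theta^*}$. The same run therefore also produces approximate samples from the optimal model.

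**Corollary 7.** *Suppose the sampler has contraction time $\tau$ on $\Theta$, and let $0<\varepsilon\le1$. Then $\mathbb E\operatorname{gap}(\bar\theta)\le\varepsilon$ for a choice of*
$$K\le\Big\lceil\tau\log\Big(1+\frac{2\Gamma}\varepsilon\Big)\Big\rceil,\qquad S=O\Big(\frac{\tau N^2}\varepsilon\log\frac{\tau ND}\varepsilon\Big).$$
*For this choice, $\lambda_K^{-1}=O(\Gamma/\varepsilon)$ and $\sum_k\mathbb E\|\theta_k-\theta_{k-1}\|^2\le8\Gamma$.*

*Proof.* Take the least $K$ with $W\ge2\Gamma/\varepsilon$, and take $S$ with $\tau(b+1)/S\le\varepsilon/2$. The proof of Theorem 6 bounds the expected gap by $\Gamma/W+\varepsilon/2\le\varepsilon$. Since $\alpha\le1/2$, minimality gives $W\le1+4\Gamma/\varepsilon$. Now use eq.(7). ∎

Table 1 compares these requirements with the standard ones. We give the earlier methods unlimited parallel chains and use the bound $O(N^2)$ on both smoothness and gradient variance.

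*Table 1.* Spin updates sufficient for error $\varepsilon$ without strong convexity, omitting logarithms. The first four methods estimate each gradient from chains run to equilibrium.

| Method | Sequential updates | Total updates |
|---|---|---|
| FBS | $\tau N^2D^2/\varepsilon^2$ | $\tau N^2D^2/\varepsilon^2$ |
| Basic PG | $\tau N^2D^2/\varepsilon$ | $\tau N^2D^2/\varepsilon^2$ |
| Accelerated PG | $\tau ND/\sqrt\varepsilon$ | $\tau N^2D^2/\varepsilon^2$ |
| Cutting planes | $\tau N^2$ | $\tau\,\mathrm{poly}(N)D^2/\varepsilon^2$ |
| **Corollary 7** | $\tau$ | $\tau^2N^2/\varepsilon$ |

Our sequential count contains no polynomial optimization factor. Our total count has a better exponent in $\varepsilon$ but an extra factor of $\tau$. It improves on the other totals in the table when $\varepsilon\ll D^2/\tau$.

### 3.3. A High Probability Bound

Higher confidence requires more chains, but not longer ones. We use majority selection in the manner of Nemirovski & Yudin (1983), with a comparison that avoids partition functions.

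**Theorem 8.** *Under the assumptions of Corollary 7, let $0<\delta<1$ and $\ell=\log(2/\delta)$. A point with gap at most $\varepsilon$ can be found, with probability at least $1-\delta$, using $O(\tau\log(2ND/\varepsilon))$ sequential spin updates on*
$$O\Big(\frac{\ell}\varepsilon\Big(\tau N^2\log\frac{\tau ND}\varepsilon+\ell\Big)\Big)$$
*parallel chains.*

*Proof.* Put $\varepsilon_0=\varepsilon/21$. Make $r=\lceil10\ell\rceil$ independent parallel runs, each with expected gap at most $\varepsilon_0/10$. Denote their outputs by $u_j$, with gaps $\gamma_j$ and distributions $p_j$. Call $j$ *good* if $\gamma_j\le\varepsilon_0$. By the inequalities of Markov and Hoeffding, at least $2r/3$ indices are good with probability at least $1-\delta/2$. Condition on outputs with this property.

Consider the computable function
$$U_{jk}(x)=\exp\Big(\tfrac12\big[\langle u_j-u_k,\phi(x)-\hat\mu\rangle+R(u_j)-R(u_k)\big]\Big)=e^{(\gamma_j-\gamma_k)/2}\sqrt{\frac{p_j(x)}{p_k(x)}}.$$
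Fix a good $j$, let $x\sim p_k$, and put $d=1-\mathbb EU_{jk}$. Since $\mathbb EU_{jk}^2=e^{\gamma_j-\gamma_k}\le1+2\varepsilon_0$,
$$\operatorname{Var}U_{jk}\le\mathbb E(U_{jk}-1)^2\le2\varepsilon_0+2d.$$
We need to distinguish two cases.

- *The index $k$ is good.* Lemma 1 and the inequality $\|\sqrt p-\sqrt q\|^2\le\mathrm{KL}(p\|q)$ give $\|\sqrt{p_j}-\sqrt{p_k}\|^2\le4\varepsilon_0$. Hence $\mathbb EU_{jk}\ge(1-\varepsilon_0/2)(1-2\varepsilon_0)$, and $d\le2.5\varepsilon_0$.
- *The gap $\gamma_k$ exceeds $\varepsilon$.* Then $d\ge1-e^{-10\varepsilon_0}\ge7.5\varepsilon_0$.

Average $U_{jk}$ over $n=\lceil30/\varepsilon_0\rceil$ independent draws, and accept if the average is at least $1-5\varepsilon_0$. By Chebyshev's inequality, the first case is rejected with probability at most $1.12/(n\varepsilon_0)$. Acceptance in the second case requires a deviation of at least $d/3$, so it has probability at most $2.72/(n\varepsilon_0)$. Both bounds are below $1/10$.

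To generate the draws, run $n$ independent chains at $u_k$ from the uniform distribution for $\lceil\tau\log(50nND)\rceil$ steps. Each initial divergence is $A(u_k)-N\log2\le\|u_k\|_1\le ND$. By eq.(3) and Pinsker's inequality, the batch is within total variation distance $1/10$ of an exact batch. Each test thus errs with probability at most $1/5$.

Say that $k$ *passes against* $j$ if a strict majority of $\lceil6\log(2r^2/\delta)\rceil$ independent tests accept. By Hoeffding's inequality and a union bound, all decisions in the two cases above are correct with probability at least $1-\delta/2$.

Return any $u_k$ that passes against more than half of the indices. Every good index qualifies. Every qualifying index passes against some good index, so its gap is at most $\varepsilon$. All tests run in parallel, which gives the stated counts. ∎

## 4. Computational Cost

Solving eq.(4) costs more than one FBS step. We now show that the gain persists when this work is charged. Part ii uses the real arithmetic model, with unit cost for elementary functions. In this model, a matrix can be inverted in polylogarithmic parallel time (Csanky, 1976).

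**Theorem 9.** *Under the assumptions of Corollary 7:*

i. *All $K$ problems (4) can be solved with $\widetilde O(\tau\sqrt{\Gamma/\varepsilon})$ forward-backward steps in total.*

ii. *If $\Theta=\prod_j[-a_j,a_j]$, a variant of the algorithm reaches expected gap $2\varepsilon$ in expected parallel time*
$$\widetilde O\big(\tau+\mathrm{poly}(N,D,1/\varepsilon)\big).$$
*This counts all arithmetic and uses $\mathrm{poly}(N,D,\tau,1/\varepsilon)$ processors.*

When $D^2\ge N$, the count in Part i is a factor of order $N$ below the sequential count for accelerated PG in Table 1. In Part ii, the mixing time and the optimization cost add.

*Proof.* For Part i, the smooth part of eq.(4) is $3$-smooth and $\lambda_k$-strongly convex. Accelerated PG (Nesterov, 2013) reaches distance $\eta/2$ in $\widetilde O(\lambda_k^{-1/2})$ steps. Moreover,
$$\sum_k\lambda_k^{-1/2}\le2\tau\lambda_K^{-1/2}=O(\tau\sqrt{\Gamma/\varepsilon}).$$

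For Part ii, put $w=\varepsilon/(6M)$ and freeze at zero the coordinates with $a_j\le w$. In eq.(4), drop the constraint, replace each absolute value $|t|$ in $R$ by $\sqrt{t^2+w^2}$, and add
$$2w^{-2}\sum_j(|\theta_j|-a_j+w)_+^3,$$
summing over the free coordinates. Call the new objective $f_k$, and again denote its minimizer by $\theta_k^\circ$.

If $|\theta_j|\ge a_j$, the added term has outward slope at least $6$. The smoothed penalty and the proximal term have nonnegative outward slopes. The remaining terms have slope at most $3$ in absolute value. Hence $\theta_k^\circ\in\Theta$.

Let $u$ be $\theta^*$ clipped to $|u_j|\le(a_j-w)_+$. The added term is nonnegative and vanishes at $u$, and smoothing increases $R$ by at most $2wM$. Optimality and convexity therefore give $\Psi_k(\theta_k^\circ)\le2\alpha wM$. By Lemma 1, $\operatorname{gap}(u)\le4wM$, and $\mathcal E_1+d_0/2\le\Gamma$ still holds.

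Consequently, eq.(8) holds for this $u$ with an extra $6\alpha wM=\alpha\varepsilon$ on the right. Summing as before gives
$$\mathbb E\operatorname{gap}(\bar\theta)\le2\varepsilon,\qquad\sum_k\mathbb E\|\theta_k-\theta_{k-1}\|^2=O(\Gamma).\tag{9}$$

Each $f_k$ is $\lambda_K$-strongly convex. For some $\Lambda=\mathrm{poly}(N,1/\varepsilon)\ge1$, its Hessian is $\Lambda$-Lipschitz and is at most $\Lambda I$ within unit distance of $\Theta$. Put $\varrho=\lambda_K/\Lambda$. Decrease $\eta$, if necessary, so that $\eta\le\varrho/2$. This changes the bound on $S$ only by a constant factor.

Start Newton's method at $\theta_{k-1}$. One step turns a distance $t$ from $\theta_k^\circ$ into a distance at most $\Lambda t^2/(2\lambda_K)$. If the initial distance is at most $\varrho$, it therefore at least halves at every step. Logarithmically many steps then give $\|\nabla f_k\|\le\lambda_K\eta/2$. This certifies distance at most $\eta/2$, which projection onto $\Theta$ preserves.

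If the certificate is not reached in that many steps, use projected gradient descent on $\Theta$, which needs $\widetilde O(\Lambda/\lambda_K)$ steps. This happens only if $\|\theta_k-\theta_{k-1}\|>\varrho/2$. By eq.(9), the expected number of such iterations is $O(\Gamma/\varrho^2)=\mathrm{poly}(N,D,1/\varepsilon)$, independently of $\tau$.

Each Newton step, gradient step and population update takes polylogarithmic parallel time. Adding the costs proves the claim. ∎

**Concluding Remarks.** The sampler need not approach equilibrium at each parameter that the optimizer visits. One relaxation of the whole population suffices. The entropy argument uses only eq.(3) and the identity in Lemma 2, so it also applies to block Gibbs updates and higher order cliques. It does require the conditional probabilities of the sampler, and it does not cover an arbitrary $(B,V,S,D)$-sampler in Honorio's sense. We prove no matching lower bound and report no experiments. Whether the extra factor of $\tau$ in the total number of updates can be removed at the same chain length remains open.
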